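# Limits of three approximations for node-weighted Steiner tree in unit disk graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** The node-weighted Steiner tree problem (NWST) asks for a tree of least node weight through a prescribed set of terminals. For unit-disk graphs (UDGs), Xu et al. (Optim Lett, 2010) gave three approximation algorithms. In this paper, we study how far their bounds can be lowered, taking the worst case over all ways of breaking ties. We determine the ratio of the 3-Restricted Greedy Algorithm to within one percent: it is at least $7/2$ and at most $53/15\approx3.533$, whereas the known bound was $13/3$. The $k$-Restricted Relative Greedy Algorithm has ratio at least $21/10$ for every $k\ge5$. Its limiting bound $1+\ln5$ is not tight and can be lowered by at least $1/1250$. The $k$-Restricted Variable Metric Algorithm has ratio at least $3$ for every $k\ge3$.

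**Keywords** Node-weighted Steiner tree · Unit-disk graph · Greedy algorithm · Lower bound

## 1 Introduction

Let $G$ be a connected graph with nonnegative node weights $c$, and let $S$ be a set of zero-weight *terminals*. NWST asks for a lightest tree containing $S$, whose weight we denote by $opt$. We consider unit-disk graphs, whose nodes are points in the plane, adjacent exactly when their distance is at most one.

Zou et al. [14] obtained the approximation bound $3.875$ for NWST in UDGs. Xu et al. [11] then adapted three algorithms for the edge-weighted problem, due to Zelikovsky [12,13] and to Berman and Ramaiyer [2], and reached a bound converging to $1+\ln5$. Cohen and Nutov [5] obtained $1+\ln4+\varepsilon$ for the related problem of placing the fewest Steiner points in the plane. Approximation schemes have since appeared for unweighted Steiner tree [9] and for weighted connected dominating set [15] in UDGs.

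Worst-case examples for edge-weighted algorithms were given by Gröpl et al. [7], and Hougardy and Kirchner [8] raised the lower bound for the edge-weighted relative greedy algorithm to $1.385$. We know of no such examples designed for node-weighted UDGs, and of no sharper analysis of the algorithms in [11].

In this paper, we prove the bounds in Table 1. The *ratio* of an algorithm is the supremum of its output weight divided by $opt$, over all UDGs and all runs permitted by its description. Thus ties are resolved adversarially, including those between equally light node sets and in the order of evaluation.

**Table 1** Bounds on the ratios in UDGs

| Algorithm | New lower bound | New upper bound | Bound in [11] |
|---|---|---|---|
| 3-Restricted Greedy | $7/2$ | $53/15$ | $13/3$ |
| $k$-Restricted Relative Greedy, $k\to\infty$ | $21/10$ | $1+\ln5-1/1250$ | $1+\ln5$ |
| $k$-Restricted Variable Metric, $k\to\infty$ | $3$ | – | $3.9334$ |

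The first row is our main result. The other two rows leave substantial gaps, and none of the ratios is determined exactly. The lower bounds concern these algorithms and are not hardness results.

We now fix the notation. For $\tau\subseteq S$, $cost(\tau)$ is the least weight of a connected subgraph containing $\tau$. The *distance* between two terminals is the cost of the pair, and $K[S]$ is the complete graph on $S$ with these lengths. *Contracting* $\tau$ sets the lengths inside $\tau$ to zero. The *gain* of $\tau$ is the resulting decrease in the length of a minimum spanning tree. By submodularity, gains do not increase when other sets are contracted. Also, if some sets form a connected hypergraph covering $\tau$, then their total gain is at least the gain of $\tau$.

Both greedy algorithms repeat the following step while the minimum spanning tree has positive length. They select a set $\tau$ of positive cost, contract it, and buy a lightest node set connecting it.

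- The Relative Greedy Algorithm maximizes gain divided by cost over $2\le|\tau|\le k$.
- The 3-Restricted Greedy Algorithm maximizes the *net gain*, which is gain minus cost, over $2\le|\tau|\le3$.

The ends of a positive spanning tree edge have gain equal to cost, so these maxima are at least $1$ and $0$, respectively. The output is a Steiner tree using only bought nodes and zero-weight nodes.

## 2 Separating bases

Fix a run of either greedy algorithm, selecting $\tau_1,\dots,\tau_N$ in this order. Consider the vector space of real functions on $S$ modulo constants. Functions are *independent on* $\tau$ if no nontrivial linear combination of them is constant on $\tau$. For a basis $(\varphi_j)$, let $m_j$ be the least distance between two terminals at which $\varphi_j$ differs. Throughout, $m(J)=\sum_{j\in J}m_j$, and similarly for other quantities.

**Lemma 2.1** *There are a basis $(\varphi_j)$ and integers $t_j\in\{1,\dots,N+1\}$ with the following properties.*

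*(a) For $t\le N$, at most $|\tau_t|-1$ indices have $t_j=t$, and their values $m_j$ sum to the gain of $\tau_t$. If $t_j=N+1$, then $m_j=0$.*

*(b) If the functions indexed by $J$ are independent on $\tau$ and all have $t_j\ge t$, then the gain of $\tau$ in iteration $t$ is at least $m(J)$.*

*Proof* Let $A_\theta$ consist of the functions that agree on every pair at distance less than $\theta$. Let $C_t$ consist of those constant on each of $\tau_1,\dots,\tau_{t-1}$. These are two chains of subspaces. Any two such chains have a common adapted basis, that is, one containing a basis of every subspace in either chain (see [1]). Take such a basis, and let $t_j$ be the largest $t$ with $\varphi_j\in C_t$. Then $A_\theta\cap C_t$ is spanned by the $\varphi_j$ with $m_j\ge\theta$ and $t_j\ge t$.

At the start of iteration $t$, the edges shorter than $\theta$ form $1+\dim(A_\theta\cap C_t)$ components. Hence the minimum spanning tree has length
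$$\int_0^\infty\dim(A_\theta\cap C_t)\,d\theta=\sum_{t_j\ge t}m_j .$$
Together with $\dim C_t-\dim C_{t+1}\le|\tau_t|-1$, this proves (a).

Contracting $\tau$ lowers the integrand by the rank on $\tau$ of $A_\theta\cap C_t$. This rank is at least $|\{j\in J:m_j\ge\theta\}|$, and integration gives (b). □

Next, we describe an optimal tree $T$. Assume $opt>0$. As in [11], we may take $T$ to have maximum degree five, since every planar point set has a Euclidean minimum spanning tree with this property [10]. Delete non-terminal leaves. Replace each internal terminal by a path of zero-weight nodes of degree at most three, with the terminal attached as a leaf. Now the leaves of $T$ are the terminals, and every subtree containing $\tau$ weighs at least $cost(\tau)$. Root $T$ at a leaf $r$, with child $v_0$. Each internal node $v$ has $d_v\le4$ children.

For $v\ne r$, let $h(v)$ be the least weight of a downward path from $v$ to a leaf, including $v$. For internal $v$, put $g(v)=h(v)-c(v)$, and designate a child $u$ with $h(u)=g(v)$ as its *first child*. Following first children from $v$ leads to a leaf $z(v)$. The *excess* of a child $u$ of $v$ is $x(u)=h(u)-g(v)\ge0$. Let $X(v)$ be the total excess of the children of $v$.

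For each child $u$ other than the first, $v$ *owns* a *link* $f$ with upper end $z(v)$ and lower end $z(u)$. Put $h(f)=h(v)$ and $q(f)=h(u)$. There is also a root link from $r$ to $z(v_0)$, with $h(f)=0$ and $q(f)=h(v_0)$. The path of $f$ in $T$ has weight $\ell(f)=h(f)+q(f)$.

The links form a spanning tree on $S$. It is a witness tree in the sense of Byrka et al. [4], built from disjoint downward paths as in Borchers and Du [3]. These paths partition $T-r$, so
$$\sum_f q(f)=opt,\qquad \sum_f\ell(f)=opt+\sum_v(d_v-1)h(v).\tag{1}$$

Form the matrix whose entry $(j,f)$ is the difference of $\varphi_j$ at the two ends of $f$. It is square and nonsingular. An index set $J$ *fits* a link set $B$ if the corresponding submatrix is square and nonsingular.

**Lemma 2.2** *Suppose that $J$ fits $B$. For every partition of either set, there is a partition of the other such that corresponding parts fit. If $\{j\}$ fits $\{f\}$, then $m_j\le\ell(f)$.*

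*Proof* The first claim follows by choosing a nonzero term in the Laplace expansion along the given partition. It is the linear case of the exchange theorem of Greene and Magnanti [6]. The second holds because $\varphi_j$ differs at the ends of $f$. □

## 3 Approximation ratios

In this section, we treat the three algorithms in turn, after explaining how the examples are realized as UDGs.

### 3.1 Planar instances

**Lemma 3.1** *Let $H$ be a connected planar instance whose positive-weight nodes have degree at most five. There is a UDG with the same terminals and positive-weight nodes, in which any set of positive-weight nodes, together with all zero-weight nodes, connects the same pairs of terminals as in $H$.*

*Proof* Draw $H$ with polygonal edges that leave each positive-weight node at equal angles. Magnify the drawing and remove the open unit disk around each such node. Points on two rays meeting at an angle of at least $72^\circ$ are more than one apart if both lie outside the open unit disk. Thus, after sufficient magnification, distinct components of the remaining drawing are more than one apart.

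Keep the nodes of $H$, and place zero-weight nodes densely along these components, including their points on the disk boundaries. Each component becomes a connected zero-weight subgraph, adjacent to exactly the positive-weight nodes whose disks it touches. □

It therefore suffices to give planar examples. A *decoy* for $\tau$ is a new non-terminal adjacent to exactly the terminals in $\tau$.

### 3.2 *k*-Restricted relative greedy algorithm

**Theorem 3.2** *For every $k\ge5$, the ratio of the $k$-Restricted Relative Greedy Algorithm is at least $21/10$.*

*Proof* Take a path $r_0v_1r_1v_2r_2v_3r_3v_4r_4$, where the $r_i$ are terminals and the $v_i$ have weight $2$. Join $v_i$ to two further terminals $a_i,b_i$ and to a node $w_i$ of weight $1$. Join $w_i$ to a set $Y_i$ of four new terminals, and fix $y_i\in Y_i$. Then $opt\le12$. Add the decoys in Table 2.

**Table 2** The five stages. The last column gives the gains, at the start of the stage, of the terminals adjacent to $\{v_i\}$, $\{w_i\}$ and $\{v_i,w_i\}$

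| Stage | Sets | Decoy weight | Gain | Ratio | Other gains |
|---|---|---|---|---|---|
| 1 | $\{r_0,\dots,r_4\}$ | $2$ | $8$ | $4$ | $6,3,12$ |
| 2 | $\{r_0,a_1,\dots,a_4\}$ | $12/5$ | $8$ | $10/3$ | $4,3,10$ |
| 3 | each $Y_i$ | $1$ | $3$ | $3$ | $2,3,8$ |
| 4 | $\{b_1,r_1,b_2\}$, $\{b_3,r_3,b_4\}$ | $12/5$ | $4$ | $5/3$ | $2,0,5$ |
| 5 | each $\{r_i,y_i\}$, $i\ge1$ | $3$ | $3$ | $1$ | $0,0,3$ |

This graph is planar. Draw the path horizontally with the first decoy above it. Put $w_i$, $Y_i$ and their two decoys in the face above $v_i$. Below the path, order the terminals as $a_1,b_1,b_2,a_2,a_3,b_3,b_4,a_4$. The decoys of stage 4 fit below $r_1$ and $r_3$, and that of stage 2 lies below everything else.

In a minimum spanning tree of $K[S]$, each $Y_i$ is spanned by edges of length $1$ and attached by an edge of length $3$. The other terminals are spanned by edges of length $2$. This gives the gains in the table.

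A connected subgraph splits at its terminals into pieces. The non-terminals of a piece form a decoy, $\{v_i\}$, $\{w_i\}$ or $\{v_i,w_i\}$. So no terminal set has a larger gain–cost ratio than the best piece. By the table, no piece exceeds the ratio of the current stage. Hence each decoy is a lightest connection of its set, and buying the decoys stage by stage is a legal run.

The decoys form a tree with the terminals, so all of them occur in the output. Their weight is $2+\frac{12}5+4+\frac{24}5+12=\frac{21}{10}\cdot12$. □

For the upper bound, put
$$\rho_k=1+\frac4{\lfloor\log_2k\rfloor-1+k/2^{\lfloor\log_2k\rfloor}} .$$
We use Lemma 2.1 of [11]. It says that a node-weighted tree of maximum degree at most five, with its terminals at the leaves, has subtrees with at most $k$ leaves each whose terminal sets form a connected spanning hypergraph, and whose total weight is at most $\rho_k$ times that of the tree.

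**Theorem 3.3** *For every $k\ge2$, the ratio of the $k$-Restricted Relative Greedy Algorithm is at most $(1+\ln5-\frac1{1250})\rho_k$.*

*Proof* Let $s_j\ge1$ be $\rho_k$ times the gain–cost ratio in iteration $t_j$, with $s_j=1$ if $t_j=N+1$. Put $M(s)=\sum_{s_j\le s}m_j$. By Lemma 2.1(a), the output weighs at most
$$\rho_k\sum_j\frac{m_j}{s_j}=\rho_k\int_1^\infty M(s)\frac{ds}{s^2}.$$

For a connected set $B$ of links, let $c(B)$ be the weight of the union of their paths. If $J$ is contained in a set fitting $B$, then
$$m(J)\le c(B)\max_{j\in J}s_j.\tag{2}$$
Indeed, in iteration $\min_Jt_j$ the ends of $B$ have gain at least $m(J)$, by Lemma 2.1(b). The cited lemma covers them by sets of total cost at most $\rho_kc(B)$, none of which beats the greedy choice. In particular, $M(s)\le s\cdot opt$.

For a link owned by $v$, put $\bar\ell(f)=2q(f)+c(v)$, and for the root link put $\bar\ell(f)=2q(f)$. Then $\bar\ell(f)\ge\ell(f)$, and (1) gives $\sum_f\bar\ell(f)\le5\,opt$.

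By Lemma 2.2, choose a link set fitted by $\{j:s_j\le3/2\}$, such that the complements also fit. Split it into connected components $B$, fitted by index sets $J_B$. Put $\delta_B=\bar\ell(B)-m(J_B)\ge0$. The total of all $m_j$ is at most $5\,opt-\sum\delta_B$, whence
$$\int_{3/2}^\infty M(s)\frac{ds}{s^2}\le\Big(1+\ln\frac{10}3\Big)opt-\frac15\sum_B\delta_B .$$
Links whose paths meet share an end, so $\sum c(B)\le opt$. With $M_B(s)=m(\{j\in J_B:s_j\le s\})$, it remains to prove
$$\int_1^{3/2}M_B(s)\frac{ds}{s^2}\le\Big(\ln\frac32-\frac1{1250}\Big)c(B)+\frac{\delta_B}5.\tag{3}$$

This is trivial if $c(B)=0$, so scale to $c(B)=1$. By (2), $M_B(s)\le s$. Thus we may assume $\delta:=\delta_B<1/250$. Put $\mu=1/15$, so that $\mu+\delta<1/14$. We will find $s^*\in[1+\mu,3/2]$ such that $M_B(s)\le s^*-\mu$ for all $s<s^*$. On $[s^*-\mu,s^*]$ this saves at least $2\mu^2/9>1/1250$ from the integral, which proves (3).

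If $m(J_B)\le3/2-\mu$, take $s^*=3/2$. Assume otherwise. Whenever we partition $B$ and $J_B$ by Lemma 2.2, the indices fitting a part $B'$ have total value at least $\bar\ell(B')-\delta$. This follows by refining the partition to singletons.

A connected link set has a unique highest terminal in the rooted tree of links. Its *leader* is a link at this terminal with the largest value of $h$. For the leader $F$ of $B$ we have $c(B)=h(F)+q(B)$, and likewise for other connected sets.

Since $m(J_B)>1$, the set $B-F$ is nonempty. It has at most two components. Among their leaders, let $f$ have the largest value of $h$. Then $f$ shares an end with $F$, and their paths overlap in weight $h(f)$.

Partition $J_B$ according to $F$ and these components. Let $m'$ be the total value assigned to $B-F$, and put $q'=q(B-F)$. Using (2) and $\ell(F)=1-q'$, we obtain
$$m'\le\tfrac32\big(q'+2h(f)\big),\qquad m'\ge2q'-\delta,\qquad m'\ge\tfrac12-\mu+q'.$$
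Averaging the last two inequalities gives $h(f)\ge(\frac12-\mu-\delta)/6>\frac1{14}>\mu+\delta$.

Now partition afresh. Separate the indices with $s_j\le1+\mu$ from the others, and split the links fitted by the former into components. If one of these components $B'$ contained both $F$ and $f$, then (2) would give
$$c(B')+h(f)-\delta\le\ell(B')-\delta\le(1+\mu)c(B')\le c(B')+\mu,$$
a contradiction. Hence, after refinement to singletons, $F$ or $f$ is matched to an index $j$ with $s_j>1+\mu$. This index has $m_j\ge h(f)-\delta>\mu$. For $s<s_j$ we get $M_B(s)\le s_j-m_j$, so we may take $s^*=s_j$. □

As $\rho_k\to1$, the limit superior of the ratio lies between $2.1$ and $2.6087$. In particular, it is smaller than $1+\ln5$.

### 3.3 3-Restricted greedy algorithm

A *comb* consists of a zero-weight hub adjacent to nodes $v_1,\dots,v_n$ of weight $1$, where $v_i$ is also adjacent to four terminals $b_i^1,\dots,b_i^4$, called its *tooth*. We draw the terminals in order on a line, with the comb above it and all decoys below it. In every instance built on a comb, $opt\le n$.

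**Theorem 3.4** *The ratio of the 3-Restricted Greedy Algorithm is at least $7/2$.*

*Proof* Let $n$ be odd. For each $i$, add decoys of weight $1$ for $\{b_i^2,b_i^3,b_i^4\}$ and for $\{b_i^1,b_i^2\}$. For each even $i$, add a decoy of weight $3$ for $\{b_{i-1}^1,b_i^1,b_{i+1}^1\}$. No two decoys cross.

Distances are $1$ within a tooth and $2$ between teeth. A triple meeting $e$ teeth has gain $e+1$ and cost at least $e$. So no net gain ever exceeds $1$. The algorithm may therefore buy all decoys for triples, each with net gain $1$.

One spanning tree edge of length $1$ then remains in each tooth. A triple within a tooth now has gain at most $1$, and any other triple has gain at most $2$ and cost at least $2$. Thus the algorithm may finish by buying the decoys for the pairs. All decoys are needed in the output, which weighs $(7n-3)/2$. □

We now show that this example is nearly the worst. Let $\gamma_t\ge0$ be the net gain in iteration $t$, and set $\gamma_{N+1}=0$. Define $p_j=m_j-\gamma_{t_j}/2$. By Lemma 2.1(a), the output weighs at most $\sum_jp_j$.

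Let $D(i,j)$ be the least cost of a triple on which $\varphi_i$ and $\varphi_j$ are independent. We will repeatedly use the following observation. If two functions are independent on $R$ and one of them differs at two given terminals of $R$, then some third terminal of $R$ completes a triple on which they are independent.

**Lemma 3.5** *Let $j_1,\dots,j_n$ be distinct indices along which $t_j$ is first nondecreasing and then nonincreasing. Then*
$$2\sum_{e=1}^np_{j_e}\le m_{j_1}+\sum_{e=1}^{n-1}D(j_e,j_{e+1})+m_{j_n}.$$

*Proof* If $t_i\le t_j$, then Lemma 2.1(b) and the greedy rule give $m_i+m_j-D(i,j)\le\gamma_{t_i}$. Equivalently, $2p_i\le D(i,j)+m_i-m_j$. Apply this to each index and its neighbor toward a peak of the sequence. At the peak use $2p_j\le2m_j$. The sum telescopes. □

A *group* at a node $v$ with $d_v\ge2$ consists of all links owned by $v$ and at most one *borrowed* link. A borrowed link is owned by a proper ancestor $v'$ of $v$ and has $z(v)$ as an end. If $u'$ is the child of $v'$ toward $v$, we call $\xi=x(u')$ the *entry excess* of the group. Without a borrowed link, $\xi=0$.

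For a terminal $b$, let $a(b)$ be the weight of the path from $v$ to $b$, excluding $v$. Each link $f$ of the group has the form $\{z(v),b\}$ and satisfies
$$\ell(f)=h(v)+a(b),\qquad a(b)\ge g(v)-\xi.\tag{4}$$
For an owned link the inequality is clear. For a borrowed one, $a(b)\ge\ell(f)-h(u')\ge g(v')=h(u')-\xi\ge g(v)-\xi$.

A *double group* consists of a group $P$ at $v$ and a group $Q$ at a proper descendant $w$. We require that $Q$ has no borrowed link and that $z(w)=z(u)$, where $u$ is the child of $v$ toward $w$.

**Lemma 3.6** *(a) If $J$ fits a group $P$ at $v$, then*
$$2p(J)\le2\ell(P)-(|P|-1)h(v).$$
*(b) If $J$ fits a double group as above and $P$ has entry excess $\xi$, then*
$$2p(J)\le2\ell(P\cup Q)-(|P|-1)h(v)-|Q|h(w)+x(u)+X(v)+X(w)+\xi .$$

*Proof* (a) Sort the links by length, and use Lemma 2.2 to split off the longest link repeatedly. This matches each index to a link that it fits, so that every initial segment of indices fits the corresponding initial segment of links. Write $h(v)+a_j$ for the length of the link of $j$.

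Suppose $i$ precedes $j$. Their functions are independent on the ends of the links up to that of $j$. Completing the link of $i$ to a triple gives
$$D(i,j)\le h(v)+a_i+a_j.\tag{5}$$
Also $m_j\le h(v)+a_j$. List $J$ by nondecreasing $t_j$. Lemma 3.5 bounds $2p(J)$ by $(|P|+1)h(v)+2\sum a_j$, as claimed.

(b) Split $J$ into parts fitting $P$ and $Q$, and match each as in (a). List the first part by nondecreasing $t_j$, followed by the second by nonincreasing $t_j$. Lemma 3.5 applies to this list. Let $i$ and $j$ be the indices at the junction. Compared with the sum of the two bounds in (a), the terms $h(v)+a_i$ and $h(w)+a_j$ are replaced by $D(i,j)$.

Let $R$ be the set of ends of $P\cup Q$, and put $L=g(v)+X(v)+X(w)$. Measured from $v$, every $b\in R$ has $a(b)\le L$, except possibly the far end $b^*$ of the borrowed link. For the ends of $Q$, this follows from $a(b)\le h(u)+X(w)$.

The path from $v$ to the parent of $w$ has weight $h(v)+x(u)-h(w)$. Completing the link of $j$ to a triple by some $b\in R$ therefore gives
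$$D(i,j)\le(h(w)+a_j)+(h(v)+x(u)-h(w))+a(b).$$
So the replacement changes the bound by at most
$$-h(w)+x(u)+a(b)-a_i.\tag{6}$$
By (4), $L-a_i\le X(v)+X(w)+\xi$. We are done if $b$ can be chosen with $a(b)\le\max\{L,a_i\}$.

Otherwise $a(b^*)>\max\{L,a_i\}$, and $\varphi_i,\varphi_j$ are dependent on $R-b^*$. The borrowed link is then matched to an index $i'\ne i$. Deleting its column from the nonsingular matrix of the double group leaves exactly one linear relation among the rows, up to scaling. This relation has support $\{i,j\}$, since neither row vanishes on its own link.

Let $i''$ follow $i'$ in the list. It belongs to the first part, so $\varphi_{i'}$ and $\varphi_{i''}$ are independent on $R-b^*$. Completing the link of $i''$ to a triple gives $D(i',i'')\le h(v)+a_{i''}+L$. This improves (5) for that pair by $a(b^*)-L$, which is exactly what is needed to replace $a(b^*)$ by $L$ in (6). □

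**Theorem 3.7** *The ratio of the 3-Restricted Greedy Algorithm is at most $53/15$.*

*Proof* We partition the links at random into single links, groups and double groups, working down from $v_0$. Each node receives at most one message from its parent. A message is either a link, which the node may borrow, or an *offer* from a group above to form a double group.

The node $v_0$ receives nothing, and the root link stays single. At a leaf, a link stays single and an offer lapses. Let $\alpha_v$ and $\beta_v$ be the probabilities that $v$ receives an offer and a link. We maintain $\alpha_v\le1/5$ and $\beta_v\le1/2$. Dropping subscripts, an internal node acts as follows.

- **$d=1$.** It forwards its message.
- **$d=2$.** On receiving a link, it forms a group with it with probability $1/2$. This group sends an offer to the second child with probability $4/5$. If it receives a message and forms no group, it forwards the message to the first child and sends its own link to the second. If it receives nothing, it sends its own link to the first child with probability $\frac{1-\beta}{2(1-\alpha-\beta)}$, and to the second otherwise.
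- **$d=3$.** It forwards any offer to the first child. If it receives a link, it forms a group with it. Otherwise it forms a group with probability $\frac{1/2-\beta}{1-\beta}$. With probability $4/5$, the group sends an offer to a uniformly random one of the two other children. If no group is formed, it sends each of its links to the child containing the lower end of that link.
- **$d=4$.** It always forms a group, including any link received. If it receives an offer, this group joins the offering group. Otherwise, with probability $\frac4{5(1-\alpha)}$, it sends an offer to a uniformly random child.

The invariant ensures that all these probabilities lie in $[0,1]$. Messages are forwarded only to first children, so the groups and double groups satisfy their definitions.

Let $n_v$ be the coefficient of $-h(v)$ supplied by Lemma 3.6. It is the size of the group at $v$ if that group accepted an offer, the size minus one for any other group, and zero if there is no group. Put
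$$\sigma_v=2(d_v-1)-\mathbb E\,n_v,\qquad\lambda_v=\tfrac{16}{15}+\alpha_v+\beta_v .$$
The rules give Table 3, which also verifies the invariant.

**Table 3** Probabilities $(\alpha_u,\beta_u)$ at the children $u$ of a node, and the resulting coefficients

| $d$ | First child | Other children | $\sigma$ | $\lambda+\sigma$ | $\sum_u\lambda_u$ |
|---|---|---|---|---|---|
| 1 | $(\alpha,\beta)$ | – | $0$ | $\lambda$ | $\lambda$ |
| 2 | $(\alpha,\frac12)$ | $(\frac{2\beta}5,\frac12)$ | $2-\frac\beta2$ | $\frac{46}{15}+\alpha+\frac\beta2$ | $\frac{47}{15}+\alpha+\frac{2\beta}5$ |
| 3 | $(\alpha,0)$ | $(\frac15,\frac12)$ | $\frac72-\beta$ | $\frac{137}{30}+\alpha$ | $\frac{138}{30}+\alpha$ |
| 4 | $(\frac15,0)$ | $(\frac15,0)$ | $4-\alpha-\beta$ | $\frac{76}{15}$ | $\frac{76}{15}$ |

For each outcome, partition the indices by Lemma 2.2. Sum the bounds of Lemma 3.6, using $p_j\le\ell(f)$ for a single link $f$.

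The excess $x(u)$ of a child $u$ of $v$ occurs at most once in this sum through $X(v)$. It can occur once more if $v$ sends $u$ an offer or one of its own links. Its expected coefficient is therefore at most $1+\alpha_u+\beta_u\le\lambda_u$. Taking expectations and using (1), we get
$$2\sum_jp_j\le2\,opt+\sum_v\sigma_vh(v)+\sum_u\lambda_ux(u).\tag{7}$$

In every row of Table 3, $\lambda_v+\sigma_v$ is at most $76/15$ and at most $\sum_u\lambda_u$. Since $h(v)=c(v)+g(v)$ and $g(v)=h(u)-x(u)$ for every child $u$,
$$(\lambda_v+\sigma_v)h(v)\le\frac{76}{15}c(v)+\sum_{u\text{ child of }v}\lambda_u\big(h(u)-x(u)\big).$$
Sum over the internal nodes. The terms $\lambda h$ cancel, apart from a nonnegative term at $v_0$ on the left, because $h$ vanishes at the leaves. Thus the last two sums in (7) total at most $\frac{76}{15}opt$. Hence $\sum_jp_j\le(1+\frac{38}{15})opt=\frac{53}{15}opt$. □

### 3.4 *k*-Restricted variable metric algorithm

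This algorithm starts from a minimum spanning tree $M$ of $K[S]$ and evaluates the terminal sets of sizes $3,\dots,k$ in order of size. For a set $\tau$, it finds a heaviest set of $|\tau|-1$ edges whose removal from $M$ separates all terminals of $\tau$. Call their total length the *cut* of $\tau$.

If the cut exceeds $cost(\tau)$, the algorithm records $\tau$. It then replaces each removed edge by an artificial edge, shorter by the difference, between the terminals of $\tau$ in the two components that the edge joined.

We only need runs in which no artificial edge is ever replaced. In such a run, the construction phase of [11] buys a lightest connection of each recorded set and a shortest path for each remaining original edge.

**Theorem 3.8** *The ratio of the $k$-Restricted Variable Metric Algorithm is at least $3$ for every $k\ge3$, and at least $7/2$ for $k=3$.*

*Proof* Take a comb with a decoy of weight $1$ for each $\{b_i^2,b_i^3,b_i^4\}$, and a decoy of weight $2$ for each $\{b_i^1,b_i^2,b_{i+1}^1\}$ with $i<n$. The graph is planar. A decoy can be replaced by one or two of the nodes $v_i$ at no extra weight. So a set of at least two terminals that meets $e$ teeth costs at least $e$.

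Start with the tree consisting of the paths $b_i^1b_i^2b_i^3b_i^4$ and the edges $b_i^1b_{i+1}^1$. Evaluate the decoy triples first. Each is recorded, and each shortens its own two edges by $1$.

The edges between teeth now have length $1$. All edges within teeth have length $0$, except $b_n^1b_n^2$, which has length $1$. A set meeting $e$ teeth has cut at most $(e-1)+1$, so no further set is recorded. The algorithm may thus buy the decoys and $v_n$. Every decoy with index $i<n$ is needed, and the output weighs at least $3(n-1)$.

For $k=3$, use the instance of Theorem 3.4 with the same initial tree, again evaluating the decoy triples first. Afterwards every edge has length at most $1$, and each tooth contains only one positive edge. So no further triple is recorded. The remaining original edges $b_i^1b_i^2$ may be realized by their decoys, and the output weighs $(7n-3)/2$. □
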